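# Treewidth and Pure Nash Equilibria of Network Coordination Games: Three Strategies versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which players' networks a pure Nash equilibrium of a network coordination game, with costs written in binary, can be found efficiently. First, we show that every instance of a PLS problem yields a planar graph of maximum degree three such that the instance can be encoded on *every* subdivision of that graph, with three strategies per player. Second, we derive a dichotomy for every class of networks that is closed under topological minors or defined by finitely many forbidden subgraphs: the problem is polynomial-time solvable if the class has bounded treewidth, and PLS-complete with three strategies otherwise. Under randomized reductions, it is also PLS-hard on every polynomial-time constructible sequence of $n$-vertex networks of treewidth $n^{\Omega(1)}$. The dichotomy and the hardness results extend to discrete preference games with penalties when the metric space is part of the input. Finally, we show that two strategies behave differently. In that case an equilibrium can be found in polynomial time whenever no two vertices of degree at least three are adjacent, whatever the treewidth.

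## 1 Introduction

A *network coordination game* is a graphical game [KLS01] in which the two endpoints of each edge share a cost. It is given by a graph $G=(V,E)$, called the players' network, a finite strategy set $S_i$ for each player $i\in V$, and a function $C_{i,j}(x_i,x_j)=C_{j,i}(x_j,x_i)$ for each edge $\{i,j\}$. Under a strategy profile $x$, player $i$ pays $\sum_{j\in N(i)}C_{i,j}(x_i,x_j)$, where $N(i)$ is her set of neighbors. A profile is a *pure Nash equilibrium* if nobody can pay less by changing only her own strategy.

In a *discrete preference game with penalties* [CKO18, LBNPD19], all players choose points of one finite metric space $(L,d)$. Given non-negative penalties $p_i(s)$ and edge weights $w_{ij}$, player $i$ pays
$$c_i(x)=\sum_{s\in L}p_i(s)\,d(x_i,s)+\sum_{j\in N(i)}w_{ij}\,d(x_i,x_j).$$

Both kinds of games always have pure Nash equilibria, and finding one is PLS-complete [SY91, CD11, LBNPD19]. Dynamic programming solves the problem in polynomial time on networks of bounded treewidth. It also handles treewidth $O(\log n)$ if the number of strategies is bounded (cf. [DP06]).

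Ishizuka and Kamiyama [IK22] set out to locate the boundary of tractability beyond this range. They found a tractable family on grid graphs by imposing a product structure on the metric and the preferences. Their work leaves two questions about the role of the network itself:

- Can the shape of a network of large treewidth, on its own, make equilibria easy to find?
- Does the answer depend on the number of strategies?

For optimization problems, the first question has a standard treatment. One finds a subdivision of a hard instance inside the network and transmits values along its paths by equality constraints. This fails for equilibria, because a path of players who want to agree is stuck at whichever value they happen to share. We show that this obstacle leads to an algorithm when there are two strategies, and that a third strategy is enough to overcome it.

### 1.1 Our Results

**Three strategies on subdivided networks.** Section 3 turns an instance of any PLS problem into a planar graph $H$ of maximum degree three. Every network containing a subdivision of $H$ carries a three-strategic game all of whose equilibria solve the instance (Theorem 3.1). The lengths of the subdividing paths are arbitrary.

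**Networks of large treewidth.** Section 4 considers any class of networks that is closed under topological minors or defined by finitely many forbidden subgraphs. Finding an equilibrium is polynomial-time solvable if the class has bounded treewidth, and PLS-complete with three strategies otherwise (Theorem 4.1).

Without a closure assumption, a randomized reduction places a PLS instance on *any* network whose treewidth exceeds a fixed polynomial in the size of the instance (Theorem 4.2). If PLS requires randomized time exponential in some power of the input size, then sufficiently large polylogarithmic treewidth already rules out polynomial time, on every polynomial-time constructible sequence of networks (Corollary 4.4). These results also hold for discrete preference games with penalties and unit edge weights, with the metric as part of the input.

**Two strategies on subdivided networks.** Section 5 gives a polynomial-time algorithm for two-strategic games in which no two vertices of degree at least three are adjacent (Theorem 5.1). The cost functions are arbitrary, and need not be submodular. This class of networks has unbounded treewidth and is defined by three forbidden subgraphs. Hence, unless PLS is solvable in polynomial time, the number three is optimal both in Theorem 3.1 and in the dichotomy for forbidden subgraphs.

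### 1.2 Related Works

Grohe [Gro07] and Marx [Mar10] showed, under standard hypotheses, that treewidth governs structural restrictions of binary constraint satisfaction. Jiang and Safari [JS10] obtained an analogous classification for deciding whether a graphical game has a pure Nash equilibrium, and Lampis and Lu [LL26] gave fine-grained bounds for that problem. These lower bounds concern existence, so they do not apply to our games. The passage from hardness on subdivided graphs to a dichotomy for forbidden subgraphs follows Johnson et al. [JMO+25].

Among total search problems, local Max-Cut is PLS-complete at maximum degree five [ET11] and polynomial-time solvable on cubic graphs [Pol95]. Lolakapuri et al. [LBNPD19] proved PLS-completeness of discrete preference games of bounded degree. In these hardness results the reduction chooses the network.

Kaznatcheev et al. [KCJ20] found a contrast between two and three values for the *length* of improving sequences on trees and paths; see also [KV26]. The networks in those works have bounded treewidth, so their equilibria are easy to compute.

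Our construction uses several known ideas. Weights that decrease along a circuit, and circuits that are switched off while their inputs are rewritten, come from Krentel [Kre90] and Schäffer and Yannakakis [SY91]; see also [ST25]. Planar certificates that can be extended and withdrawn appear in the constraint logic of Hearn and Demaine [HD05]. Dual-rail signals and request–acknowledge handshakes are standard in asynchronous circuits. Our contribution in Section 3 is a realization that uses only three strategies and survives arbitrary subdivision.

## 2 Preliminaries

**Basic Notations.** We write $[r]=\{1,\dots,r\}$, and $\operatorname{tw}(G)$ is the treewidth of $G$. Graphs are simple. A *subdivision* of $H$ is obtained by replacing its edges with internally disjoint paths of length at least one. If a subgraph of $G$ is a subdivision of $H$, then $H$ is a *topological minor* of $G$. A game is *$q$-strategic* if every player has at most $q$ strategies. All numerical data are integers written in binary.

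**Potential Games.** When one player moves in a network coordination game, her cost changes by the same amount as
$$\Phi(x)=\sum_{\{i,j\}\in E}C_{i,j}(x_i,x_j).$$
On a graph without isolated vertices, any sum of terms that each depend on one player or on two adjacent players is such a potential, up to a constant. To see this, absorb each one-player term into an incident edge, and add constants to make the costs non-negative. For $q\ge2$, standard dynamic programming minimizes the potential of a $q$-strategic game in time $q^{O(\operatorname{tw}(G))}$ times a polynomial.

**A PLS-complete Problem.** We order $\{0,1\}^r$ lexicographically. An instance $I$ of ITER is a circuit computing a map $\theta\colon\{0,1\}^r\to\{0,1\}^r$ with $\theta(0^r)>0^r$. Call $x$ *live* if $\theta(x)>x$. The task is to find a live $x$ such that $\theta(x)$ is not live. We write $|I|$ for the size of the instance.

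This problem is complete for the class PLS of [JPY88]; see [FGHS23]. The formulation there asks for $v$ with $\theta(v)<v$ or with $\theta(\theta(v))=\theta(v)>v$. If $x$ solves our version, then $x$ or $\theta(x)$ is such a point.

## 3 Three-Strategic Games on Subdivided Networks

This section proves our main theorem.

**Theorem 3.1.** *From an instance $I$ of ITER, one can construct in polynomial time a planar graph $H_I$ of maximum degree three with the following property. Given any graph $G$ together with a subdivision of $H_I$ in $G$, one can construct in polynomial time a three-strategic network coordination game on $G$ such that every pure Nash equilibrium yields a solution of $I$ in polynomial time.*

Section 3.1 introduces relay networks, whose behavior is preserved under subdivision. Section 3.2 deals with crossings. Section 3.3 builds a relay network that stores a verified string, and Section 3.4 combines $r$ of these to solve ITER.

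### 3.1 Properties of Relay Networks

In a *state* of a relay network, every node $v$ is *asleep*, *waiting* or *active*. A node that is not asleep is *awake*. We put $w(v)=1$ if $v$ is awake and $a(v)=1$ if $v$ is active; otherwise these bits are $0$. Informally, requests travel backward along arcs and wake nodes up, and then activity travels forward.

**Definition 3.2 (Relay Network).** A *relay network* is a graph of maximum degree at most three, without isolated nodes, in which each edge is directed and is either an arc or a wire.

- An *arc* $u\to v$ is *positive* and carries $a(u)$, or is *negative* and carries $1-a(u)$. We call $v$ a positive or negative *successor* of $u$, and $u$ a *predecessor* of $v$.
- A *wire* $u\to v$ reads one of the bits $w(u)$ and $a(u)$, and carries either that bit or its complement.

Every node $v$ has two formulas.

- Its *call* is a conjunction or a disjunction. The terms are values of some incoming wires and bits $w(s)$ of some successors $s$.
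- Its *permission* is the conjunction of the values of all incoming arcs and all remaining incoming wires. The only exception is a *sum node*, which has two positive incoming arcs and no other incoming edge. Its permission is the disjunction of these two values.

An empty conjunction is true and an empty disjunction is false. A node is *called* or *permitted* if the corresponding formula is true.

The network comes with a *schedule*, which is a linear order on symbols $\mathsf W_v,\mathsf P_v,\mathsf A_v$, three for each node. The *source* of a wire $u\to v$ is $\mathsf W_u$ if the wire reads $w(u)$, and $\mathsf A_u$ otherwise. Its *target* is $\mathsf W_v$ if the wire is used in the call, and $\mathsf P_v$ otherwise. The schedule must satisfy the following conditions.

- **(S1)** $\mathsf W_v$ and $\mathsf P_v$ precede $\mathsf A_v$.
- **(S2)** For each arc $u\to v$, $\mathsf P_u$ precedes $\mathsf P_v$. If the call of $u$ uses $w(v)$, then $\mathsf W_v$ precedes $\mathsf W_u$.
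- **(S3)** The source of each wire precedes its target.

**Definition 3.3 (Stable State).** A state is *stable* if every node $v$ satisfies the following rules.

- **(R1)** If $v$ is active, then it is permitted.
- **(R2)** If $v$ is called, then it is awake.
- **(R3)** If $v$ is not called, then it is asleep, provided that (a) $v$ is inactive, or (b) all positive successors of $v$ are asleep and $v$ is not a sum node with two active predecessors.
- **(R4)** If $v$ is awake and permitted, and all its negative successors are asleep, then it is active.

We often use three immediate consequences for a stable state.

1. A non-sum node without successors is awake exactly when it is called.
2. A non-sum node $v$ with a single positive successor $s$ and call $w(s)$ satisfies $w(v)=w(s)$.
3. A node without negative successors is active exactly when it is awake and permitted.

A *gate* is a node incident to no arc. By the first consequence, its bit $w$ equals its call. Hence gates can evaluate any Boolean circuit, with trees of gates providing fan-out. To *schedule a circuit* means to list the triples $\mathsf W_v,\mathsf P_v,\mathsf A_v$ of its gates in topological order.

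**Lemma 3.4.** *Given a relay network and a subdivision $H'$ of its graph, one can construct in polynomial time a three-strategic network coordination game on $H'$ in which every pure Nash equilibrium restricts to a stable state of the network.*

*Proof.* Suppose first that no edge is subdivided. The players are the nodes, and the strategies are asleep, waiting and active. We turn each symbol into a function of the state. If the call of $v$ has terms $s_1,\dots,s_k$ and its permission has terms $\ell_1,\ell_2,\dots$, put
$$
\mathsf W_v=\begin{cases}w(v)\,\bigl(2k-1-2\sum_i s_i\bigr)&\text{for a conjunction,}\\ w(v)\,\bigl(1-2\sum_i s_i\bigr)&\text{for a disjunction,}\end{cases}
$$
$$
\mathsf P_v=\begin{cases}a(v)\,(1-\ell_1-\ell_2)&\text{for a sum node,}\\ a(v)\sum_i(1-\ell_i)&\text{otherwise,}\end{cases}
\qquad\qquad \mathsf A_v=w(v)-a(v).
$$
The coefficient of $w(v)$ in $\mathsf W_v$ is negative if $v$ is called and positive otherwise. The coefficient of $a(v)$ in $\mathsf P_v$ is positive if $v$ is not permitted. If $v$ is permitted, this coefficient is $0$, except that it is $-1$ for a sum node with two active predecessors.

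Let $\pi_1,\dots,\pi_N$ be these functions in the order of the schedule, and define
$$\Phi=\sum_{i=1}^N 12^{N-i}\pi_i .$$
This is a sum of terms on nodes and edges, so it defines a game. Each $\pi_i$ takes integer values in $[-5,5]$, and $10\sum_{j\ge1}12^{-j}<1$. Therefore a move is improving whenever it decreases some $\pi_i$ and increases no earlier one.

By (S1)–(S3), changing $w(v)$ affects only $\mathsf W_v$ and later functions. Changing $a(v)$ affects only $\mathsf P_v$, the functions $\mathsf P_s$ of the successors $s$ of $v$, the function $\mathsf A_v$, and functions later than $\mathsf A_v$. We give an improving move for each violated rule.

- If (R1) fails, move from active to waiting. This decreases $\mathsf P_v$, and all other affected functions are later.
- If (R2) fails, move from asleep to waiting. If (R3) fails at a waiting node, make the opposite move. In both cases only $w(v)$ changes, and $\mathsf W_v$ decreases.
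- If (R3) fails at an active node, then proviso (b) holds. Move to asleep, which decreases $\mathsf W_v$. The only affected functions that can be earlier are $\mathsf P_v$ and the $\mathsf P_s$. By (b), the coefficient in $\mathsf P_v$ is non-negative, so $\mathsf P_v$ does not increase. For a positive successor $s$ we have $a(s)=0$, so $\mathsf P_s$ is unchanged. For a negative successor, $\mathsf P_s$ does not increase.
- If (R4) fails, move from waiting to active, which decreases $\mathsf A_v$. Since $v$ is permitted, $\mathsf P_v$ does not increase. The function $\mathsf P_s$ does not increase for a positive successor, and it is unchanged for a negative successor because that successor is asleep.

Thus every equilibrium is stable.

It remains to show that subdividing one edge by a node $m$ gives a relay network whose stable states restrict to stable states of the original one. The lemma then follows by induction.

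For a wire $u\to v$, let $m$ be a gate whose call is the old value of the wire, and let the wire $m\to v$ carry $w(m)$. Schedule $m$ immediately before the old target. In a stable state, $v$ receives the same value as before.

For an arc $u\to v$ carrying $\ell$, give $u\to m$ the old sign and make $m\to v$ positive. The call of $m$ is $w(v)$, and $w(m)$ replaces any occurrence of $w(v)$ in the call of $u$. Put $\mathsf W_m$ immediately after $\mathsf W_v$, put $\mathsf P_m$ immediately after $\mathsf P_u$, and put $\mathsf A_m$ last. This is a schedule, and in a stable state
$$w(m)=w(v),\qquad a(m)=w(v)\wedge\ell .$$
By the first equation, the rules at $u$ read exactly as before. By the second, so do the rules at $v$ when $v$ is awake. When $v$ is asleep, (R1), (R3) and (R4) hold trivially, and (R2) does not involve $m$. ∎

### 3.2 Removing Crossings

Two wires can cross because an arc transmits the bit $w$ in one direction and the bit $a$ in the other.

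**Lemma 3.5.** *Suppose that a relay network is drawn in the plane so that every crossing is between two distinct wires. Adding six nodes per crossing gives a planar relay network whose stable states restrict to stable states of the original one.*

*Proof.* We remove one crossing at a time. Let the two wires be $e$ and $f$, carrying $s$ and $c$, where the source of $e$ is not later than the source of $f$.

Place four nodes $y_1,x_1,y_0,x_0$ in this order along $e$. For $i=0,1$, add a positive arc $x_i\to y_i$ and give $x_i$ the call $w(y_i)$. The first half of $e$ supplies the call $s$ of $y_1$. A wire supplies the call $1-w(x_1)$ of $y_0$. The second half of $e$ carries $1-w(x_0)$.

On one side of $e$, the first half of $f$ enters a gate $z$ with call $c$. Two wires from $z$ supply $w(z)$ as the permissions of $x_0$ and $x_1$. On the other side, two wires supply the call $a(y_0)\vee a(y_1)$ of a gate $z'$, and the second half of $f$ carries $w(z')$. This replacement is planar, and all new nodes have degree three.

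Insert $\mathsf W_{y_1},\mathsf W_{x_1},\mathsf W_{y_0},\mathsf W_{x_0}$ immediately after the source of $e$. Immediately after the later of this block and the source of $f$, insert
$$\mathsf W_z,\ \mathsf P_{x_0},\ \mathsf P_{x_1},\ \mathsf P_{y_0},\ \mathsf P_{y_1},\ \mathsf A_{y_0},\ \mathsf A_{y_1},\ \mathsf W_{z'}.$$
Put the remaining new $\mathsf P$-symbols and then the remaining new $\mathsf A$-symbols at the end. Conditions (S1)–(S3) hold.

In a stable state, $w(x_1)=w(y_1)=s$ and $w(x_0)=w(y_0)=1-s$. Moreover, $a(y_1)=s\wedge c$ and $a(y_0)=(1-s)\wedge c$. Hence the second halves of $e$ and $f$ carry $s$ and $c$. ∎

Arcs will only need to cross when at most one of them carries $1$. To arrange this, we use the following normal form.

A *rail circuit* for a Boolean function $\Pi$ is an acyclic circuit drawn in a disc without crossings. For each variable $\xi$, two edges carrying $\bar\xi$ and $\xi$ start at consecutive points of the boundary. One output edge, carrying $\Pi$, ends on the boundary, and every other edge enters an element. There are four kinds of elements:

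- a *fork* copies one input to two outputs;
- an *AND* has two inputs and one output;
- a *sum* outputs the disjunction of its two inputs;
- a *swap* copies its left input to its right output and its right input to its left output.

We require that no assignment of the variables gives the value $1$ to both inputs of a sum or of a swap.

**Lemma 3.6.** *A Boolean circuit can be converted into a rail circuit in polynomial time.*

*Proof.* Write the circuit with conjunctions, negations and forks. Delete unused gates, and conjoin tautologies so that every variable is used. Draw the circuit with all edges descending. Replace each crossing of $\xi$ and $\eta$ by the standard planar crossover (cf. [Gol77]), which computes $\zeta=\xi\oplus\eta$ and outputs $\xi\oplus\zeta$ and $\zeta\oplus\eta$. Each $\oplus$ is a planar circuit of four NAND gates.

Now represent each edge carrying $\xi$ by a pair $(\bar\xi,\xi)$. A negation becomes a swap. A fork becomes two forks followed by a swap of the two middle edges. A conjunction becomes
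$$(\bar\xi,\xi,\bar\eta,\eta)\to(\bar\xi,\xi,\xi,\eta,\bar\eta)\to(\bar\xi,\xi,\xi\eta,\bar\eta)\to(\bar\xi,\xi,\bar\eta,\xi\eta)\to(\bar\xi,\xi\bar\eta,\xi\eta)\to(\bar\xi+\xi\bar\eta,\ \xi\eta).$$
Each step applies elements to neighboring edges, and the inputs of every sum and swap are mutually exclusive. Finally, a fork, a sum and an AND turn the output pair $(\bar\Pi,\Pi)$ into the single edge $(\bar\Pi+\Pi)\wedge\Pi$. ∎

### 3.3 Verifiers

The next gadget receives a parameter $p$ and a suggestion $g$. It must hold a witness whenever the suggestion is one, but the witness it holds may differ from the suggestion. Its outputs are scheduled *before* the suggestion is read, so the suggestion may be computed from them.

**Lemma 3.7.** *Given a circuit for a predicate $\Pi(p,x)$, where $p,x\in\{0,1\}^r$, one can construct in polynomial time a part of a relay network, called a verifier. It has incoming wires carrying $p,g\in\{0,1\}^r$ and outgoing wires carrying $t\in\{0,1\}$ and $y\in\{0,1\}^r$, and it has the following properties.*

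- **(V1)** *It is drawn in a disc with polynomially many crossings, all between wires, and its external wires reach the boundary.*
- **(V2)** *Its schedule consists of an early list followed by a late list. The sources of the outgoing wires are early, and the targets of the wires carrying $g$ are late.*
- **(V3)** *In a stable state, $t=1$ implies $\Pi(p,y)=1$.*
- **(V4)** *In a stable state, $\Pi(p,g)=1$ implies $t=1$.*

*Proof.* Take the rail circuit for $\Pi$ from Lemma 3.6. Arcs are positive unless stated otherwise.

*The body.* Each edge of the rail circuit becomes an arc. Each fork, AND and sum becomes one node, with sums becoming sum nodes. Each input edge starts at a *rail node*. The two rail nodes of $p_k$ receive the permissions $p_k$ and $1-p_k$ by wires. The rail nodes of $x_k$ and $\bar x_k$ are denoted by $X_k^+$ and $X_k^-$.

Each swap becomes the following gadget, in which vertical arcs point downward and dotted arcs are negative.

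```
 left input           right input
     |                     |
    T_L                   T_R
     |                     |
    Q_L                   Q_R
     |                     |
    J_L ------> D <------ J_R
     :          |          :
    B_L <------ F ------> B_R
     |                     |
    K_L                   K_R
     |                     |
    U_L                   U_R
     |                     |
 left output          right output
```

Here $D$ is a sum node. For a side $\sigma\in\{L,R\}$, we write $\bar\sigma$ for the other side. The calls are as follows.

| Node | $T_\sigma$ | $Q_\sigma$ | $J_\sigma$ | $D$ | $F$ | $B_\sigma$ | $K_\sigma$ |
|---|---|---|---|---|---|---|---|
| Call | $w(Q_\sigma)$ | $w(U_\sigma)$ | $w(D)$ | $w(F)$ | $w(B_L)\vee w(B_R)$ | $w(K_\sigma)$ | $w(U_\sigma)\wedge(1-a(T_\sigma))$ |

These calls use two wires on each side, $U_\sigma\to Q_\sigma$ and $T_\sigma\to K_\sigma$, which are not shown. Every rail node, fork, AND, sum and node $U_\sigma$ has the call $w(s)$, where $s$ is the head of one of its outgoing circuit edges.

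The nodes introduced so far form the *body*. The nodes $J_\sigma,D,F,B_\sigma,K_\sigma$ of the swaps are *inner*, and the other body nodes are *outer*.

*The interface.* For each $k\in[r]$, add nodes $X_k,M_k,Y_k$ with arcs
$$X_k\to M_k\to X_k^+\to Y_k$$
and a negative arc $X_k\to X_k^-$. The node $X_k$ is always permitted. Let the output edge of the circuit enter a node $R$, and add a node $Z$ with an arc $R\to Z$. The outputs of the verifier are $t=a(Z)$ and $y_k=a(Y_k)$. The calls are as follows.

| Node | $X_k$ | $M_k$ | $Y_k$ | $R$ | $Z$ |
|---|---|---|---|---|---|
| Call | $w(M_k)$ | $g_k$ | $t$ | $\mu$ | true |

The bit $\mu$ is computed by gates, and equals $1$ exactly when $a(X_k)=g_k$ for all $k$. Gates also provide the fan-out of $p$, $g$ and $t$. Every node has degree at most three.

*Proof of (V1).* The arcs are drawn without crossings. The two wires on side $\sigma$ of a swap run along that side and cross only each other. Every other wire joins gates, rail nodes of $p$, or nodes among $X_k,M_k,Y_k,R,Z$. All of these can be placed on the outer face of the drawing of the arcs. We route these wires in that face, so that any two cross a bounded number of times.

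*Proof of (V2).* Fix a topological order of the arcs. The early list consists of:

1. the gates distributing $p$;
2. the $\mathsf P$-symbols of all body and interface nodes, in topological order;
3. $\mathsf W_Z$, $\mathsf A_Z$, and the gates distributing $t$;
4. $\mathsf W_{Y_k},\mathsf A_{Y_k}$ for each $k$.

The late list consists of:

5. the gates distributing $g$, and then $\mathsf W_{M_k},\mathsf W_{X_k},\mathsf A_{X_k}$ for each $k$;
6. the gates computing $\mu$, and then $\mathsf W_R$;
7. the $\mathsf W$-symbols of the outer nodes, in reverse topological order;
8. the symbols $\mathsf A_{T_\sigma}$ of all swaps;
9. the $\mathsf W$-symbols of the inner nodes, in reverse topological order;
10. all remaining $\mathsf A$-symbols.

Comparison with the calls above gives (S1)–(S3).

For the rest of the proof, fix a stable state. A circuit edge is *lit* if its tail is active. A string $x$ is *consistent* if $x_k=1$ whenever $X_k^+$ is active, and $x_k=0$ whenever $X_k^-$ is active. By (R1), if $X_k^+$ is active then so is $X_k$, and if $X_k^-$ is active then $X_k$ is not. Thus both $(a(X_k^+))_k$ and $(a(X_k))_k$ are consistent.

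**Claim 1.** *If $x$ is consistent, then every lit edge has value $1$ on the input $(p,x)$. Moreover, no sum node has two active predecessors.*

We use (R1) and induction along the circuit. Only swaps need an argument. If $U_\sigma$ is active, then so is $B_\sigma$. Furthermore,
$$B_\sigma\text{ active}\ \Longrightarrow\ D\text{ active and }J_\sigma\text{ inactive}\ \Longrightarrow\ J_{\bar\sigma}\text{ active}.\tag{1}$$
Hence the input on side $\bar\sigma$ is lit, as required. If a sum node had two active predecessors, then both inputs of a sum or of a swap would be lit. Since a consistent string exists, this contradicts the definition of a rail circuit.

**Claim 2.** *If $t=0$ and $R$ is asleep, then $\mu=1$.*

The nodes $Y_k$ are not called and have no successors, so they are asleep. Consider the body nodes in reverse topological order. When a node is reached, its successors are asleep and its call is false. By (R3) and Claim 1, it is asleep too.

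In particular, $X_k^+$ and $X_k^-$ are asleep. Now (R2) and (R3) give $w(X_k)=w(M_k)=g_k$, and (R4) gives $a(X_k)=g_k$.

**Claim 3.** *If $\mu=1$, then every edge that has value $1$ on the input $(p,g)$ is lit.*

The node $R$ is awake. By (R2), applied in reverse topological order, all outer nodes are awake. Outer nodes have no negative successors, so each is active exactly when it is permitted. Note also that $g=(a(X_k))_k$ is consistent.

We use induction along the circuit. The rails of $p$ are lit as required. If $g_k=1$, then $M_k$ is called and permitted, so $M_k$ and $X_k^+$ are active. If $g_k=0$, then $X_k^-$ is permitted and hence active. The inductive step is immediate for forks, ANDs and sums.

Consider a swap whose input on side $\sigma$ has value $1$. This input is lit, so $T_\sigma$ and $Q_\sigma$ are active. The other input has value $0$, so it is not lit by Claim 1. Hence $T_{\bar\sigma}$ and $J_{\bar\sigma}$ are inactive.

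By (1), $B_\sigma$ is inactive, and so is $K_\sigma$. Since $T_\sigma$ is active, $K_\sigma$ is not called. Thus $K_\sigma$ is asleep by (R3a), and then $B_\sigma$ is asleep by (R3b).

On the other side, $K_{\bar\sigma}$ is called. Therefore $K_{\bar\sigma},B_{\bar\sigma},F,D,J_\sigma$ are all awake. The only negative successor of $J_\sigma$ is $B_\sigma$, which is asleep. So (R4) shows in turn that $J_\sigma,D,F,B_{\bar\sigma},K_{\bar\sigma},U_{\bar\sigma}$ are active. This proves the claim.

*Proof of (V3).* If $t=1$, then $R$ is active and the output edge is lit. Every $Y_k$ is awake, so $y_k=a(X_k^+)$. Thus $y$ is consistent, and Claim 1 gives $\Pi(p,y)=1$.

*Proof of (V4).* Suppose that $\Pi(p,g)=1$ and $t=0$. Since $Z$ is awake and inactive, $R$ is inactive by (R4). If $\mu=0$, then $R$ is asleep by (R3a), contrary to Claim 2. Hence $\mu=1$. Then $R$ is awake, and it is permitted by Claim 3. So $R$ is active by (R4), a contradiction. ∎

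### 3.4 Proof of Theorem 3.1

Let $\theta$ be the map of the instance $I$. For $j\in[r]$, let $\Pi_j(p,x)$ be the predicate
$$x\text{ is live},\qquad x_k=p_k\ \text{ for all }k<j,\qquad x_j=1 .$$
Take one verifier for each $\Pi_j$. The $j$-th verifier has inputs $p^{j-1},g$ and outputs $t^j,y^j$. Connect the verifiers by gates computing
$$p^0=0^r,\qquad p^j=\begin{cases}y^j&\text{if }t^j=1,\\ p^{j-1}&\text{if }t^j=0,\end{cases}\qquad g=\theta(p^r).$$

The schedule begins with the gates for $p^0$. For $j=1,\dots,r$, it continues with the early list of verifier $j$ and the gates for $p^j$. Then come the gates for $g$, and finally all the late lists. By (V2), this is a schedule.

Place the verifiers in disjoint discs and draw the connecting gates and wires outside them. By (V1) and Lemma 3.5, we obtain a planar relay network of polynomial size. Let $H_I$ be its graph.

Consider a stable state and put $z=p^r$. By (V3) and induction, every $p^j$ is live and agrees with $p^{j-1}$ on the first $j-1$ bits. Consequently, $z$ agrees with $p^j$ on the first $j$ bits, for every $j$.

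Since $z$ is live, $g=\theta(z)>z$. Let $j$ be the first position where $g$ and $z$ differ, so that $g_j=1$ and $z_j=0$. If $g$ were live, then $\Pi_j(p^{j-1},g)$ would hold. Then (V4) would give $t^j=1$, and (V3) would give $z_j=p^j_j=1$, a contradiction. Hence $z$ is a solution of $I$.

Given a subdivision of $H_I$ in $G$, apply Lemma 3.4 to it and give all other edges of $G$ zero cost. Every equilibrium restricts to a stable state, from which we read $z$. ∎

**Remark 3.8.** Zero-cost edges are not essential. Multiply all costs by $|E|+1$ and add an arbitrary $\{0,1\}$-valued cost function to each edge. Improving moves remain improving, so no new equilibrium appears.

## 4 Games on Networks of Large Treewidth

For a class $\mathcal C$ of graphs, we consider the problem of finding a pure Nash equilibrium of a game whose network is promised to lie in $\mathcal C$. For discrete preference games, the metric space is part of the input.

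**Theorem 4.1.** *Let $\mathcal C$ be closed under topological minors, or defined by finitely many forbidden subgraphs.*

1. *If $\mathcal C$ has bounded treewidth, then the problem is polynomial-time solvable for network coordination games and for discrete preference games with penalties.*
2. *Otherwise, it is PLS-complete for three-strategic network coordination games, and for discrete preference games with penalties and unit edge weights.*

**Theorem 4.2.** *There are a constant $c$ and a randomized polynomial-time algorithm with the following property. Given an instance $I$ of ITER and any graph $G$ with $\operatorname{tw}(G)\ge|I|^c$, the algorithm reports failure with probability at most $1/2$. Otherwise it outputs a three-strategic network coordination game on $G$ in which every pure Nash equilibrium yields a solution of $I$ in polynomial time. The game can instead be taken to be a discrete preference game with penalties and unit edge weights.*

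We first relate the two kinds of games, and then prove both theorems.

### 4.1 Reduction from Network Coordination Games to Discrete Preference Games

Ishizuka and Kamiyama [IK22] reduced discrete preference games to network coordination games on the same network. The next lemma gives the converse. It adapts a construction of Lolakapuri et al. [LBNPD19], with penalties in place of their auxiliary players.

**Lemma 4.3.** *A network coordination game on $G$ reduces in polynomial time to a discrete preference game with penalties and unit edge weights on $G$.*

*Proof.* Let there be $n$ players, let $L$ be the disjoint union of the sets $S_i$, and let $B\ge1$ bound all edge costs. For $s\in S_i$ and $s'\in S_j$ with $\{i,j\}\in E$, put $d(s,s')=B+C_{i,j}(s,s')$. All other pairs of distinct points have distance $B$. Non-zero distances lie in $[B,2B]$, so $d$ is a metric. Let $p_i(s)=2n$ for $s\in S_i$, and $p_i(s)=0$ otherwise.

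A strategy in $S_i$ costs player $i$ at most $2nB(|S_i|-1)+2B(n-1)$. Any other strategy costs her at least $2nB|S_i|$, which is larger. Hence $x_i\in S_i$ for every $i$ in an equilibrium. On such profiles, each player's cost differs from her original cost by a constant. So the profile is an equilibrium of the original game. ∎

### 4.2 Proofs of Theorems 4.1 and 4.2

We use three known facts.

- **(G1)** For a constant $\gamma>0$, every graph of treewidth $k$ has a square grid minor of side $\Omega(k^\gamma)$. A randomized polynomial-time algorithm finds a model of it with high probability [CC16].
- **(G2)** For a planar graph of maximum degree three, one can find in polynomial time a subdivision of it inside a square grid of polynomial size [Val81].
- **(G3)** A minor model of a graph of maximum degree three can be converted into a subdivision of that graph in polynomial time. It suffices to replace each branch set by a minimal tree joining its at most three attachment points.

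*Proof of Theorem 4.1.* Part 1 follows by minimizing the potential. Both problems belong to PLS because they have exact potentials. By Lemma 4.3, it remains to prove hardness for three-strategic games.

Suppose that $\mathcal C$ has unbounded treewidth. By (G1)–(G3), every planar graph of maximum degree three is a topological minor of a member of $\mathcal C$. If $\mathcal C$ is closed under topological minors, then $H_I\in\mathcal C$, and we apply Theorem 3.1 with $G=H_I$.

Suppose instead that $\mathcal C$ is defined by forbidden subgraphs with at most $h$ vertices each. Let $H'$ be obtained by subdividing each edge of $H_I$ exactly $h$ times. Some member of $\mathcal C$ contains a subdivision $H''$ of $H'$. In a subgraph of $H'$ with at most $h$ vertices, every component is a tree with at most one vertex of degree three. Such a forest is contained in each of its own subdivisions, and hence in $H''$. So it is not forbidden. Thus $H'\in\mathcal C$, and we apply Theorem 3.1 with $G=H'$. Both reductions are deterministic. ∎

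*Proof of Theorem 4.2.* Use (G2) to place a subdivision of $H_I$ in a grid of size polynomial in $|I|$. If $c$ is large enough, the algorithm of (G1) finds a model of this grid in $G$ with probability at least $1/2$. We check the model and report failure if it is invalid. Otherwise, (G3) gives a subdivision of $H_I$ in $G$. Now apply Theorem 3.1 and Lemma 4.3. ∎

**Corollary 4.4.** *Let $G_n$ be an $n$-vertex graph constructible in time polynomial in $n$. Consider either kind of game in Theorem 4.2 on the networks $G_1,G_2,\dots$*

1. *If $\operatorname{tw}(G_n)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, then finding a pure Nash equilibrium is PLS-hard under randomized polynomial-time reductions.*
2. *Assume that, for some $\delta>0$, ITER has no randomized algorithm running in time $2^{O(|I|^\delta)}$. If $\operatorname{tw}(G_n)\ge(\log_2 n)^{c/\delta}$ for all large $n$, then no polynomial-time algorithm finds a pure Nash equilibrium.*

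*Proof.* Apply Theorem 4.2 to $G_n$, with $n=\lceil|I|^{c/\varepsilon}\rceil$ in the first case and $n=2^{\lceil|I|^\delta\rceil}$ in the second. In the second case, time polynomial in $n$ and $|I|$ is $2^{O(|I|^\delta)}$. ∎

**Remark 4.5.** Theorem 4.2 does not carry over to the more restrictive model of [CKO18], unless PLS is solvable in randomized polynomial time. In that model, player $i$ pays $\alpha\,d(x_i,\beta_i)+(1-\alpha)\sum_{j\in N(i)}d(x_i,x_j)$, and every $\Delta$-regular network is easy. By the triangle inequality, the profile $(\beta_i)_{i\in V}$ is an equilibrium if $\alpha\ge(1-\alpha)\Delta$, and every unanimous profile is an equilibrium otherwise.

## 5 Two-Strategic Games on Subdivided Networks

We now show that subdividing each edge once makes every network easy for two strategies.

**Theorem 5.1.** *Suppose that, in a network coordination game, the players of degree at least three are pairwise non-adjacent and have at most two strategies each. Then a pure Nash equilibrium can be found in polynomial time. The other players may have any number of strategies.*

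Let $X$ be the set of players of degree at least three. Duplicating a strategy if necessary, we assume that each of them has the strategy set $\{0,1\}$. Every component $K$ of $G-X$ is a path or a cycle, and has at most two neighbors in $X$.

For each choice of strategies of these neighbors, fix a profile of $K$ that minimizes the total cost of the edges meeting $K$. Dynamic programming finds these profiles in polynomial time. They extend every $x\in\{0,1\}^X$ to a profile in which no player outside $X$ can improve. It remains to choose $x$.

For $u\in X$ adjacent to $K$, let $f_{K,u}(x)$ be the cost of the edges between $u$ and $K$ when $u$ plays $1$, minus their cost when $u$ plays $0$. In both terms, $K$ keeps the profile selected for $x$. Since $X$ is independent, $u$ cannot improve exactly when
$$\Bigl(x_u=0\ \text{ and }\ \sum_K f_{K,u}(x)\ge0\Bigr)\quad\text{or}\quad\Bigl(x_u=1\ \text{ and }\ \sum_K f_{K,u}(x)\le0\Bigr).\tag{2}$$

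We fix the players of $X$ one at a time. Given a partial assignment and an unfixed neighbor $u$ of $K$, define
$$\operatorname{lo}_K(u)=\min_{x:\,x_u=0}f_{K,u}(x),\qquad \operatorname{hi}_K(u)=\max_{x:\,x_u=1}f_{K,u}(x),\qquad m_K(u)=\operatorname{lo}_K(u)-\operatorname{hi}_K(u),$$
where $x$ ranges over the completions of the partial assignment. Each extremum involves at most two values. The quantity $m_K(u)$ measures how strongly $K$ holds $u$ to her current strategy in the worst case. It can be negative, but then the other neighbor of $K$ makes up for it.

**Lemma 5.2.** *For every partial assignment and every component $K$, the sum of $m_K(u)$ over the unfixed neighbors $u$ of $K$ is non-negative.*

*Proof.* Let the neighbors $u,v$ of $K$ play $a,b\in\{0,1\}$, and let $K$ play $z$. The total cost of the edges meeting $K$ has the form $h(z)+a\,f(z)+b\,g(z)$, where a missing neighbor has coefficient zero. Let $V_{ab}$ be its minimum, and let $f_{ab},g_{ab}$ be the values of $f,g$ at the selected minimizer. These are the values of $f_{K,u}$ and $f_{K,v}$. Using the minimizer for $(a,b)$ against another pair $(a',b')$ gives
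$$V_{a'b'}\le V_{ab}+(a'-a)f_{ab}+(b'-b)g_{ab}.\tag{3}$$

If $u$ is the only unfixed neighbor, then (3) gives $f_{0b}\ge V_{1b}-V_{0b}\ge f_{1b}$, so $m_K(u)\ge0$.

Suppose that both neighbors are unfixed. Then
$$m_K(u)=\min(f_{00},f_{01})-\max(f_{10},f_{11}),\qquad m_K(v)=\min(g_{00},g_{10})-\max(g_{01},g_{11}).$$
Neither quantity changes if we add constants to $h,f,g$, or exchange the names of the strategies of $v$. Hence we may assume that $V_{00}=V_{01}=V_{10}=0$ and $V_{11}=-J$ with $J\ge0$. The instances of (3) with $(a,b)=(0,0),(1,1),(0,1),(1,0)$ give, respectively,
$$
\begin{aligned}
&f_{00}\ge0,\quad g_{00}\ge0;\\
&f_{11}\le-J,\quad g_{11}\le-J;\\
&f_{01}\ge-J,\quad g_{01}\le0,\quad f_{01}\ge g_{01};\\
&g_{10}\ge-J,\quad f_{10}\le0,\quad g_{10}\ge f_{10}.
\end{aligned}
$$
By the first two lines,
$$m_K(u)+m_K(v)\ge\bigl[\min(0,f_{01})-\max(g_{01},-J)\bigr]+\bigl[\min(0,g_{10})-\max(f_{10},-J)\bigr].$$
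By the last two lines and $J\ge0$, both brackets are non-negative. ∎

*Proof of Theorem 5.1.* Suppose that some player of $X$ is unfixed. Summing Lemma 5.2 over all components shows that some unfixed player $u$ satisfies
$$\sum_K\operatorname{lo}_K(u)\ge\sum_K\operatorname{hi}_K(u).$$
If the left side is non-negative, fix $x_u=0$. Otherwise the right side is negative, and we fix $x_u=1$. In either case, (2) holds for $u$ however the remaining players are fixed. After $|X|$ rounds, each taking polynomial time, we have a pure Nash equilibrium. ∎

**Remark 5.3.** A graph has two adjacent vertices of degree at least three exactly when it contains an edge whose endpoints each have two further neighbors. These two pairs of neighbors share zero, one or two vertices, so the networks of Theorem 5.1 are defined by three forbidden subgraphs. They include subdivisions of all graphs and therefore have unbounded treewidth. By Theorem 4.1, the problem on these same networks is PLS-complete with three strategies.

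Minimizing the potential on them is NP-hard already with two strategies. To see this, replace every edge of a Max-Cut instance by a path of two edges, one charging for agreement and the other for disagreement.

## 6 Conclusion

With three strategies, bounded treewidth separates the polynomial-time cases from the PLS-complete ones for every class that is closed under topological minors or defined by finitely many forbidden subgraphs. For arbitrary polynomial-time constructible sequences of networks, the hypothesis of Corollary 4.4 leaves a gap between logarithmic and polylogarithmic treewidth. It would be interesting to close it.

With two strategies, treewidth is not the boundary, and we do not know what is. A first case to settle is that of networks made of bounded-size clusters joined by long paths.

Finally, our discrete preference games use a metric space that depends on the instance. We do not know whether one fixed metric, such as the discrete metric on three points, gives hardness on all networks of sufficiently large treewidth when edge weights are allowed.
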